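# LM2 Verification Decoding of Very Sparse Signals: The Optimal Oversampling Ratio for Every Column Weight j ≥ 4

Claude

*Autonomous unpublished manuscript*

***Abstract*—The verification decoder LM2 recovers a typical k-sparse signal of length n from O(k) noiseless measurements. In this paper, we find the best constant, in the limit k/n → 0, for every average column weight j ≥ 4. The lower bound is for random supports with continuously distributed values. It holds for every measurement matrix, with no restriction on degrees, short cycles or the number of iterations. A spatially coupled ensemble attains it. For j = 4, where Zhang and Pfister obtained oversampling ratios of 4 and later 3, the optimum is approximately 2.633. The main tool is a sharp lower bound on the violation of Hall's condition by independent random sets drawn from an arbitrary distribution.**

## I. Introduction

Zhang and Pfister [19] treated compressed sensing (CS) as syndrome decoding over the real numbers and applied the two verification decoders of Luby and Mitzenmacher [11], known as LM1 and LM2. The second is essentially the Sudocodes decoder [15]. They showed that LM2, with four non-zero entries per column, needs fewer than 4 measurements per non-zero signal element, however sparse the signal is. Their later analysis [20] reduced this number to 3.

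Several ways to improve the matrix have been studied since. Degree distributions were optimized in [4], and spatial coupling was shown numerically to raise the LM2 threshold in [8]. Related sparse-graph schemes approach the ratio 2 as the column weight grows [10]. Each of these results concerns a particular ensemble. They leave open whether some other matrix with the same number of non-zero entries does better.

In this paper, we answer that question for very sparse signals. For integers d ≥ 0 and 0 < y < 1, let

$$G_d(y)=d\,y^{d-1}-(d-2)\,y^{d},\qquad \Psi(y)=y+(1-y)\ln(1-y).$$

Define $G_j$ for real j ≥ 0 by linear interpolation in d, and put

$$\gamma(j)=\sup_{0<y<1}\frac{G_j(y)}{\Psi(y)}. \tag{1}$$

We prove that, for every real j ≥ 4, the best oversampling ratio of LM2 over all matrices of average column weight at most j tends to γ(j) as k/n → 0. The table gives rounded values. For comparison, it also gives $\sup_y G_j'(y)/\Psi'(y)$, the limiting density-evolution ratio of an uncoupled regular ensemble.

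| Column weight j | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| Uncoupled regular ensemble | 2.888 | 2.707 | 2.758 | 2.879 |
| Optimum γ(j) | 2.633 | 2.264 | 2.133 | 2.072 |

The main contribution is the lower bound. Density evolution cannot supply it, because an arbitrary matrix need not look locally like a tree. Short cycles can even be useful to LM2. For example, two checks with the same support always isolate a non-zero element at the same moment, which is just what the decoder needs. Our bound shows that no such structure beats γ(j).

## II. Background

### A. Problem Statement

Let $\Phi\in\mathbb R^{m\times n}$ and let $s=\Phi x$, where x has support S of size k. The *oversampling ratio* is m/k, and the *sparsity* is δ = k/n. Rows are called checks. For a position v, let N(v) be the set of checks a with $\Phi_{av}\neq0$, and write $N(R)=\bigcup_{v\in R}N(v)$. The *weight* of v is |N(v)|. The matrix has average column weight at most j if it has at most jn non-zero entries.

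A *random k-sparse signal* has a uniformly random support of size k and independent non-zero values with continuous distributions. For any fixed Φ, almost surely

$$\sum_{v\in R}\Phi_{av}x_v\neq0\quad\text{whenever }R\subseteq S\text{ and }a\in N(R). \tag{2}$$

### B. Verification Decoding

The *residual* $\tilde s_a$ of a check is its measurement minus the contributions of the positions already verified. The check *predicts* the value $\tilde s_a/\Phi_{av}$ for each unverified neighbor v. LM2 applies the following rules, one step at a time, until none applies.

- **R1.** If a check has residual zero, its unverified neighbors are verified as zero.
- **R2.** If a check has one unverified neighbor, that neighbor is verified with the predicted value.
- **R3.** If two checks predict the same value for a position, it is verified with that value.

This is the node-based decoder described in [19]. LM1 uses only R1 and R2. A run *succeeds* if it verifies every position with the correct value. Our lower bound holds even if the order of the steps is chosen with knowledge of x.

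### C. Connections with Hypergraph Orientation

Rule R3 spends two checks on each non-zero element. This suggests asking whether every element of S can be given two checks of its own. For a finite list E of subsets of $[m]=\{1,\dots,m\}$ and an integer r ≥ 1, define the *deficiency*

$$D_r(E)=\max_{X\subseteq[m]}\Big\{\sum_{e\in E}\big(r-|e\setminus X|\big)^+-|X|\Big\}. \tag{3}$$

The sum is the demand that must be met inside X. A positive deficiency is therefore a violation of Hall's condition. Adding one set to E raises $D_r$ by an amount between 0 and r.

For uniformly random sets of a given size, the threshold of this assignment problem was studied by Gao and Wormald [5] and Lelarge [9]. For integer j ≥ 4, the number 1/γ(j) is the threshold in [9] with r = 2. Walzer [17] showed for r = 1 that spatial coupling lets peeling reach the corresponding threshold. Our construction follows [8], [17], and its analysis is a version of the potential argument in [18].

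For the lower bound we must treat every distribution on sets. When r = 1 and all sets have the same size, optimality of the uniform distribution can be deduced from symmetry and the concavity of the expected matroid rank of a Poisson sample [3]. When r = 2, the feasible families do not form a matroid. We use a comparison argument in the style of the interpolation and Hamilton–Jacobi methods [1], [12]. The outcome is similar in spirit to Ruozzi's theorem [14] that the Bethe approximation bounds log-supermodular partition functions from below on every graph.

We also use Harris's inequality [6]: bounded increasing functions of independent random variables have non-negative covariance.

## III. Main Results

### A. Deficiency Under an Arbitrary Distribution

For integers d ≥ 0, let

$$G_{d,r}(y)=\mathbb E\big(r-\mathrm{Bin}(d,1-y)\big)^+,$$

and interpolate linearly for real d. Then $G_{d,2}=G_d$. The difference

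$$G_{d,r}(y)-G_{d+1,r}(y)=(1-y)\Pr\big(\mathrm{Bin}(d,1-y)<r\big)$$

is non-negative and non-increasing in d. Hence $G_{d,r}(y)$ is convex and non-increasing in d.

*Theorem 1:* Consider any distribution on subsets of [m] with mean size at most j. Let E consist of a Poisson(k) number of independent samples from it. Then, for all r ≥ 1 and 0 < y < 1,

$$\mathbb E\,D_r(E)\ \ge\ k\,G_{j,r}(y)-m\,\Psi(y).$$

*Proof:* Let $\lambda_e$ be k times the probability of the set e. For $t\in[0,1]$ and $h\in[0,\infty)^m$, take independent Poisson variables $K_e$ of mean $t\lambda_e$ and $H_a$ of mean $h_a$. Put $\rho_e(X)=(r-|e\setminus X|)^+$ and

$$V(X)=\sum_e K_e\,\rho_e(X)+\sum_{a\in X}(H_a-1),\qquad f(t,h)=\mathbb E\max_X V(X).$$

We must bound $f(1,0)=\mathbb E D_r(E)$. The maximum grows at most linearly in the Poisson variables, so f is smooth up to the boundary. Its derivative with respect to a Poisson mean is the expected effect of increasing that variable by one.

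*Step 1: The largest maximizer is monotone.* This is the standard argument of Topkis [16]. Each $\rho_e(X)$ is a convex non-decreasing function of $|e\cap X|$. Hence V is supermodular:

$$V(X\cup Y)+V(X\cap Y)\ge V(X)+V(Y).$$

The union of two maximizers is then a maximizer, so there is a largest one, $X^*$.

Increase some of the variables $K_e,H_a$ to obtain V′, with largest maximizer X′. Since V′ − V is increasing under inclusion,

$$V'(X^*\cup X')-V'(X')\ \ge\ V(X^*\cup X')-V(X')\ \ge\ V(X^*)-V(X^*\cap X')\ \ge\ 0.$$

Thus $X^*\subseteq X'$. The indicators $\xi_a=\mathbf 1[a\in X^*]$ are therefore increasing functions of independent variables.

*Step 2: The derivatives.* The function V is integer-valued. Increasing $H_a$ by one therefore raises its maximum by one if $a\in X^*$, and leaves the maximum unchanged otherwise. Increasing $K_e$ by one raises the maximum by at least $\rho_e(X^*)$. Hence

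$$\frac{\partial f}{\partial h_a}=\mathbb E\,\xi_a,\qquad \frac{\partial f}{\partial t}\ \ge\ \sum_e\lambda_e\,\mathbb E\,\rho_e(X^*). \tag{4}$$

*Step 3: Dependence can only increase the demand.* Write $\rho_e(X^*)=\varphi(\sum_{a\in e}\xi_a)$, with φ convex and non-decreasing. Replace the $\xi_a$, one at a time, by fresh independent Bernoulli variables with the same means (compare [2]). If Z is the sum of the other current variables, then

$$\varphi(Z+\xi_a)=\varphi(Z)+\xi_a\big(\varphi(Z+1)-\varphi(Z)\big).$$

Both factors in the last term are increasing functions of independent variables. By Harris's inequality, no replacement increases the expectation.

Consequently, if $\mathbb E\xi_a\ge y$ for all a, then $\mathbb E\rho_e(X^*)\ge G_{|e|,r}(y)$. With (4) and Jensen's inequality in |e|, this gives

$$\frac{\partial f}{\partial h_a}\ge y\ \text{ for all }a\quad\Longrightarrow\quad\frac{\partial f}{\partial t}\ge k\,G_{j,r}(y). \tag{5}$$

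*Step 4: Comparison.* Fix $\theta<kG_{j,r}(y)$ and define

$$g(t,h)=f(t,h)-y\sum_a h_a-\theta t .$$

Taking X = [m] shows that $f\ge\sum_a h_a-m$. Since y < 1, the function g attains its minimum on $[0,1]\times[0,\infty)^m$.

At a minimizer, $\partial g/\partial h_a\ge0$ for every a, including those with $h_a=0$. By (5), $\partial g/\partial t>0$ there. This forces t = 0.

At t = 0 the maximum of V is $\sum_a(H_a-1)^+$, so $f(0,h)=\sum_a(h_a-1+e^{-h_a})$. Therefore

$$f(1,0)-\theta=g(1,0)\ \ge\ m\min_{u\ge0}\big(u-1+e^{-u}-yu\big)=-m\Psi(y),$$

where the minimum is attained at $e^{-u}=1-y$. Letting θ increase to $kG_{j,r}(y)$ completes the proof. ■

### B. A Lower Bound for Every Matrix

Theorem 1 does not yet bound LM2, because R2 spends only one check on a non-zero element. We show that R2 can account for only a small part of a very sparse signal.

Write D(S) for the deficiency $D_2$ of the list $(N(v))_{v\in S}$. For a set R of positions, let

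$$\mathrm{cl}(R)=\{v:N(v)\subseteq N(R)\}.$$

Call a set T *traceable* if, for every non-empty $R\subseteq T$, some check contains exactly one element of cl(R). That check belongs to N(R), so the element lies in R. Subsets of traceable sets are traceable.

*Lemma 1:* Suppose that (2) holds and a run of LM2 succeeds. Let $S_1$ be the set of non-zero positions verified by R2. Then $D(S)\le|S_1|$, and $S_1$ is traceable.

*Proof:* When a check is used to verify a position v, it contains no unverified element of $S\setminus\{v\}$. This is immediate for R2. For R1 and R3, correctness of the verified value means that the remaining terms of the residual sum to zero, so the claim follows from (2).

Assign to each $v\in S$ the checks used to verify it. Elements of $S_1$ receive one check and all others receive two. No check is assigned twice, because its owner is the last of its non-zero neighbors to be verified.

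For any set X of checks, v owns at least $(2-|N(v)\setminus X|)^+-\mathbf 1[v\in S_1]$ checks in X. Summing over v gives $D(S)\le|S_1|$.

Now let $\emptyset\ne R\subseteq S_1$. Let v be the first element of R to be verified, and let a be the check used. Every other neighbor u of a was verified earlier, while all of R was unverified. A check used for u then contains no element of R, so $u\notin\mathrm{cl}(R)$. Hence v is the only element of cl(R) in a. ■

*Lemma 2:* At most $2^{m+W}$ traceable sets have total weight at most W.

*Proof:* We describe such a set T by m + ⌊W⌋ bits. Start with R = T, and specify N(R) with m bits. This determines cl(R). The first check that contains exactly one element of cl(R) identifies some $v\in R$. A further |N(v)| bits specify $N(R\setminus\{v\})$. Remove v and repeat until N(R) is empty. A traceable set has no column of weight zero, so R is then empty. At most W further bits have been used, and we pad with zeros. ■

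*Theorem 2:* Let j > 0 and 0 < γ < γ(j). There are positive constants δ₀, c and C, depending only on j and γ, with the following property. Consider any m × n matrix with average column weight at most j, where m ≤ γk and k ≤ δ₀n. For a random k-sparse signal, the probability that some run of LM2 succeeds is at most $Ce^{-ck}$.

*Proof:* Choose y with $\alpha=G_j(y)-\gamma\Psi(y)>0$. We may assume that k is large, by adjusting C.

Draw positions independently and uniformly from [n]. Let S be the first k distinct positions. Let E be the list of sets N(v) for the first K draws, where K is an independent Poisson(k) variable. The number of entries of E not accounted for by S is at most $(K-k)^+$ plus the number of repeats among the first k draws. Its mean is at most $\sqrt k+k^2/(2n)$. Theorem 1 gives

$$\mathbb E\,D(S)\ \ge\ \alpha k-2\sqrt k-k^2/n\ \ge\ \tfrac34\alpha k,$$

provided that δ₀ ≤ α/8.

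Call a position *heavy* if its weight exceeds 8j/α, and *light* otherwise. At most a fraction α/8 of all positions are heavy. Each of the following events fails with probability exponentially small in k:

1. $D(S)\ge\alpha k/2$.
2. S contains at most αk/4 heavy positions.
3. The light positions of S have total weight at most 2jk.

For the first, exchanging one element of S changes D(S) by at most 2. Exposing the elements one at a time thus gives a martingale with increments at most 2, and Azuma's inequality applies. The other two follow from Hoeffding's inequality for bounded samples without replacement [7].

Suppose that these events and (2) hold, and that some run succeeds. By Lemma 1, the light positions of $S_1$ form a traceable subset of S. It has at least αk/4 elements and total weight at most 2jk.

A fixed set T is contained in S with probability at most $(k/n)^{|T|}$. By Lemma 2, the probability that S has such a subset is at most

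$$2^{(\gamma+2j)k}\,\delta_0^{\alpha k/4}.$$

This is at most $2^{-k}$ when $\delta_0\le2^{-4(\gamma+2j+1)/\alpha}$. ■

As y → 0 we have $\Psi(y)\sim y^2/2$, so γ(j) = ∞ for j < 3. Thus no fixed average column weight below 3 allows a bounded oversampling ratio as δ → 0. Also γ(3) = 6, because $G_3(y)=3y^2-y^3$ and $\Psi(y)\ge y^2/2$.

### C. A Matching Construction

*Theorem 3:* Let j ≥ 4 and γ > γ(j). For all large k and all n ≥ k, there is a random matrix with n columns, at most γk rows and average column weight at most j that has the following property. For every fixed signal with k non-zero elements, LM2 succeeds with probability 1 − o(1) as k → ∞.

*Proof:* Choose κ with $\gamma(j)<1/\kappa<\gamma$, and put J = ⌈j⌉. A window length w, depending only on j and κ, is chosen in Step 2. Then choose L so large that $(L+w-1)/(\kappa L)<\gamma$.

Arrange the checks in L + w − 1 groups of $M=\lceil k/(\kappa L)\rceil$ each. For large k there are at most γk checks. Give weight ⌊j⌋ + 1 to a uniformly random set of $\lfloor(j-\lfloor j\rfloor)n\rfloor$ columns, and weight ⌊j⌋ to the rest.

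Each column independently chooses a uniform block $i\in\{1,\dots,L\}$. Its support is a uniform subset, of the prescribed size, of the checks in groups i, …, i + w − 1. The non-zero entries are independent standard Gaussians.

*Step 1: Reduction to the support.* Almost surely, no rule makes a false verification. Indeed, the first one would require either a non-empty partial sum in one row to vanish, or such a sum divided by an entry of its row to equal a quantity determined by another row. There are finitely many such events, each of probability zero.

Call $R\subseteq S$ *stuck* if each $v\in R$ has at most one check that contains no other element of R. By R3, the non-zero positions left unverified at the end form a stuck set. If there are none, R1 completes the decoding. A union of stuck sets is stuck, so it suffices to show that the largest stuck set $R^*$ is empty with high probability.

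*Step 2: $R^*$ is small.* Call every check *0-blocked* for each of its neighbors. Call a check a *(ℓ+1)-blocked* for v if it contains some $u\in S\setminus\{v\}$ such that all but at most one of the checks in $N(u)\setminus\{a\}$ are ℓ-blocked for u. By induction, a check shared by two elements of $R^*$ is ℓ-blocked for both, for every ℓ. In particular, every element of $R^*$ has an ℓ-blocked check.

As k → ∞, the neighborhood of fixed depth of an element of S, in the graph restricted to S, converges to a Poisson branching tree. This is the usual basis of density evolution [13]. If $\pi_d$ is the limiting fraction of columns of weight d, then a check has a Poisson$(\kappa\pi_d d/w)$ number of children of weight d from each block that reaches its group. Also,

$$\Pr\big(\mathrm{Bin}(d-1,1-y)\le1\big)=G_d'(y)/d .$$

The limiting probability that a check in group t is ℓ-blocked is therefore at most $y_t^{(\ell)}$, where $y_t^{(0)}=\mathbf 1[t\ge1]$ and

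$$y_t^{(\ell+1)}=1-\exp\Big(-\frac\kappa w\sum_{i=t-w+1}^{t}\mathbf 1[i\ge1]\,G_j'\big(\bar y_i^{(\ell)}\big)\Big),\qquad \bar y_i=\frac1w\sum_{t=i}^{i+w-1}y_t .$$

Here we have added blocks i > L. This can only increase the probabilities, since $G_j'$ is non-negative and non-decreasing.

The iterates are non-increasing in ℓ and non-decreasing in t. Let $y_t$ be their limit, and let $y_\infty=\lim_{t\to\infty}y_t$. The exponent is bounded, so $y_\infty<1$. Since $\Psi'(y)=-\ln(1-y)$,

$$\Psi'(y_t)=\frac\kappa w\sum_{i=t-w+1}^{t}\mathbf 1[i\ge1]\,G_j'(\bar y_i). \tag{6}$$

Multiply (6) by $y_t-y_{t-1}\ge0$ and sum over t. Convexity of Ψ gives

$$\Psi(y_\infty)\ \le\ \kappa\sum_{i\ge1}G_j'(\bar y_i)\,(\bar y_i-\bar y_{i-1}).$$

The increments $\bar y_i-\bar y_{i-1}$ lie in [0, 1/w] and sum to at most 1. With $B=\max_{[0,1]}G_j''$, Taylor's theorem bounds the right side by $\kappa G_j(y_\infty)+\kappa B/(2w)$. Using $G_j\le\gamma(j)\Psi$ and $\Psi(y)\ge y^2/2$, we obtain

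$$\big(1-\kappa\gamma(j)\big)\,y_\infty^2\ \le\ \kappa B/w. \tag{7}$$

On the other hand, let t → ∞ in (6). All weights are at least 4, so

$$y_\infty\le\Psi'(y_\infty)=\kappa G_j'(y_\infty)\le\kappa J^2y_\infty^2 .$$

Thus $y_\infty=0$ or $y_\infty\ge1/(\kappa J^2)$. Choose w so large that (7) excludes the second case.

Then $y_t^{(\ell)}\to0$ for each of the finitely many groups. Letting k → ∞ and then ℓ → ∞ shows that $\mathbb E|R^*|=o(k)$.

*Step 3: There are no small stuck sets.* Fix a set of b elements of S, and expose their at most Jb edges one at a time. Each edge hits a previously used check with probability at most $Jb/(wM-J)\le Ab/k$, for a constant A.

If the set is stuck, at least 3b of its edges end in shared checks. At least 3b/2 edges must then hit previously used checks. For small η > 0, the expected number of non-empty stuck sets of size at most ηk is therefore at most

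$$\sum_{1\le b\le\eta k}\binom kb2^{Jb}\Big(\frac{Ab}k\Big)^{3b/2}\ \le\ \sum_{1\le b\le\eta k}\Big(e\,2^JA^{3/2}\sqrt{b/k}\Big)^b .$$

Choose η so that the last bracket is at most 1/2. The sum then tends to zero by dominated convergence. By Step 2 and Markov's inequality, $|R^*|\le\eta k$ with high probability. Hence $R^*$ is empty with high probability. ■

For fixed δ and k = ⌊δn⌋, let $\gamma^*(j,\delta)$ be the infimum of the oversampling ratios at which some sequence of matrices, of average column weight at most j, lets LM2 recover a random k-sparse signal with probability tending to one.

*Corollary 1:* For every real j ≥ 4, as δ → 0,

$$\gamma(j)-O\!\left(\frac1{\ln(1/\delta)}\right)\ \le\ \gamma^*(j,\delta)\ \le\ \gamma(j).$$

*Proof:* For the upper bound, average Theorem 3 over the signal and fix a good matrix.

For the lower bound, the ratio in (1) tends to 0 as y → 0. It tends to 2 from above as y → 1, because Ψ′ is unbounded there while $G_j'$ is bounded. The supremum is therefore attained at some $y_j\in(0,1)$. Use this point in the proof of Theorem 2, so that $\alpha=(\gamma(j)-\gamma)\Psi(y_j)$. The conditions on δ₀ then hold when $\ln(1/\delta_0)$ is a sufficiently large multiple of $1/(\gamma(j)-\gamma)$. ■

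### D. Caveats

The optimum is identified only in the limit δ → 0. At a fixed sparsity, rules R1 and R2 can give a real saving, and we do not claim that the error term in Corollary 1 is sharp. For 3 ≤ j < 4 we prove only the lower bound.

The results concern non-uniform reconstruction of strictly sparse signals from exact measurements. The lower bound applies to decoders that use R1–R3 on the rows of Φ. Decoders that pass lists or combine several checks algebraically can spend fewer than two checks per non-zero element, and Theorem 2 does not cover them.

## IV. Conclusion

We have determined how far the constant oversampling ratio of [19] can be reduced by changing the measurement matrix. For very sparse signals and average column weight j ≥ 4, the limit is γ(j). Spatial coupling attains this value, and no choice of irregular degrees, short cycles or algebraic structure improves on it. With the four entries per column used in [19], about 2.633 measurements per non-zero element are necessary and sufficient for LM2.
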